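# A short convergence proof for modified Polak-Ribière-Polyak methods with nonnegative parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Liu (J. Inequal. Appl. 2015:125, 2015) proved that a two-term modified Polak-Ribière-Polyak (PRP) method with a Wolfe line search satisfies $\liminf\|g_k\|=0$ on nonconvex functions. Their theorem assumes a bounded level set, a Lipschitz gradient, a modification constant $\mu>0$, and a conjugate parameter truncated at zero. In this paper, a short self-contained proof is given under the same assumptions. The usual analysis of blocks of iterations, due to Gilbert and Nocedal and to Hager and Zhang, is replaced by a one-step inequality for a scalar potential. The argument also covers the two three-term methods of Sun and Liu, provided that they are restarted whenever the parameter is negative. With a small change, it needs only continuity of the gradient in place of Lipschitz continuity.

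**Keywords:** conjugate gradient method; Wolfe line search; potential function; global convergence

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathcal R^n, \tag{1}$$

for a continuously differentiable function $f$ with gradient $g$. Starting from $x_0$, a conjugate gradient method takes steps

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,\ldots. \tag{2}$$

We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and we use the Euclidean norm. The classical directions are

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1), \tag{3}$$

and the Polak-Ribière-Polyak (PRP) method [1, 2] takes $\beta_k=g_k^\top y_{k-1}/\|g_{k-1}\|^2$. A Wolfe line search [3] accepts any $\alpha_k>0$ with

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^\top d_k,\qquad g_{k+1}^\top d_k\ge\sigma g_k^\top d_k, \tag{4}$$

where $0<\rho<\sigma<1$ are fixed.

Powell [4] showed that the PRP method can fail on a nonconvex function. Gilbert and Nocedal [5] obtained convergence, for a bounded level set and a Lipschitz gradient, by truncating $\beta_k$ at zero and requiring both (4) and the sufficient descent condition

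$$g_k^\top d_k\le-c\|g_k\|^2,\quad c>0. \tag{5}$$

Hager and Zhang [6] gave a more compact form of the argument for their own method, in which (5) holds automatically. Variants of the PRP method that guarantee (5) were designed by Zhang *et al.* [7], Cheng [8], and Yu *et al.* [9].

Sun and Liu [10] added a term $\mu|g_k^\top d_{k-1}|$ to the denominators in these variants, and obtained three methods called TMPRP1, TMPRP2 and TMPRP3. Their main result [10, Theorem 2.2] concerns TMPRP1 with $\mu>0$ and a truncated parameter. It says that (4) suffices for $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous.

The proof in [10] follows the scheme of [6, Theorem 3.2], which is the shortest earlier argument known to us. One shows that the changes in $u_k=d_k/\|d_k\|$ are square summable and bounds the distance travelled during a block of iterations. One then expands a recurrence for $\|d_k\|^2$ into a sum of products and estimates these block by block. For this last stage, [10] refers the reader to the literature. Expansions of the same kind are still used in recent work, such as [11].

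In this paper, we work instead with the single quantity

$$\Phi_k=\ln\|d_k\|-C\,u_k^\top x_k,$$

where $C$ is a constant. If the gradients stay away from zero, the line search forces $\Phi_k\to+\infty$. On the other hand, a long step increases $u_k^\top x_k$ enough to offset the growth of $\ln\|d_k\|$ that it permits, so $\Phi_k$ eventually decreases. This contradiction proves the theorem.

Section 2 recalls the methods and contains the proofs, which rely on no cited result. Section 3 compares the argument with the earlier ones, and Section 4 gives closing remarks.

## 2 Convergence of the modified PRP methods

We use the following conditions on the continuously differentiable function $f$.

**Assumptions**

(H1) The set $R_0=\{x\mid f(x)\le f(x_0)\}$ is bounded.

(H2) There is $L>0$ such that $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z\in R_0$.

In [10], (H2) is imposed on an open convex set containing $R_0$, which implies the form above. By (H1) the set $R_0$ is compact. Hence $f$ is bounded below on it, and there are $B,\gamma>0$ with

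$$\|x\|\le B,\qquad\|g(x)\|\le\gamma,\qquad\forall x\in R_0. \tag{6}$$

Throughout, $\mu>0$ is fixed, as in the analysis of [10] (see Remark 2.2 there). For $k\ge1$ put

$$D_k=\mu|g_k^\top d_{k-1}|+\|g_{k-1}\|^2,\qquad\nu_k=\frac{g_k^\top d_{k-1}}{D_k},\qquad\text{so that}\quad|\nu_k|\le\frac1\mu. \tag{7}$$

With a constant $t>1$, the parameters of [10] are

$$\beta_k^{\rm MPRP}=\frac{g_k^\top y_{k-1}}{D_k},\qquad\beta_k^{\rm MPRP+}=\max\{\beta_k^{\rm MPRP},0\},\qquad\beta_k^{\rm VPRP}=\frac{g_k^\top y_{k-1}-t\nu_k\|y_{k-1}\|^2}{D_k}.$$

Each method starts with $d_0=-g_0$, stops if $g_k=0$, and otherwise proceeds by (2) and (4). The directions for $k\ge1$ are as follows.

**TMPRP1 method** With $\beta_k=\beta_k^{\rm MPRP}$ or $\beta_k=\beta_k^{\rm MPRP+}$,

$$d_k=-\left(1+\beta_k\frac{g_k^\top d_{k-1}}{\|g_k\|^2}\right)g_k+\beta_kd_{k-1}. \tag{8}$$

**TMPRP2 method** With $\beta_k=\beta_k^{\rm MPRP}$,

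$$d_k=-g_k+\beta_kd_{k-1}-\nu_ky_{k-1}. \tag{9}$$

**TMPRP3 method** With $\beta_k=\beta_k^{\rm VPRP}$,

$$d_k=-g_k+\beta_kd_{k-1}+\nu_k(y_{k-1}-s_{k-1}). \tag{10}$$

**Remark 2.1** A run that stops has found a stationary point, so we assume that $g_k\ne0$ for all $k$. Then $\liminf\|g_k\|=0$ can fail only if there is $\varepsilon>0$ with

$$\|g_k\|\ge\varepsilon,\quad\forall k\ge0. \tag{11}$$

**Remark 2.2** Multiplying (8) by $g_k^\top$ gives $g_k^\top d_k=-\|g_k\|^2$, whatever the value of $\beta_k$. Therefore $d_k\neq0$. By (4), the values $f(x_k)$ decrease and the iterates stay in $R_0$. Under (H1), it follows that $f(x_k)-f(x_{k+1})\to0$ and $\|y_k\|\le2\gamma$.

We treat TMPRP1 first and return to the other two methods at the end of the section. The first lemma collects three routine estimates. The first of them comes from the standard computation of Wolfe [3] and Zoutendijk [12], and the other two have counterparts in [10].

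**Lemma 2.1** *Suppose that* (H1), (H2) *and* (11) *hold for the* TMPRP1 *method, with either choice of $\beta_k$. Then there are constants $C,M>0$ such that*

$$\|d_k\|\to\infty,\qquad|\beta_k|\le C\|s_{k-1}\|,\qquad\|d_k-\beta_kd_{k-1}\|\le M\quad(k\ge1). \tag{12}$$

*Proof* The second condition in (4) and (H2) give

$$(1-\sigma)|g_k^\top d_k|\le y_k^\top d_k\le L\alpha_k\|d_k\|^2.$$

Inserting this bound on $\alpha_k$ into the first condition, we get

$$f(x_k)-f(x_{k+1})\ge\frac{\rho(1-\sigma)}{L}\,\frac{(g_k^\top d_k)^2}{\|d_k\|^2}. \tag{13}$$

The left side tends to zero and $|g_k^\top d_k|\ge\varepsilon^2$, so $\|d_k\|\to\infty$. Next, $|\beta_k|\le\|g_k\|\|y_{k-1}\|/D_k$. By (7) and (8), this yields

$$|\beta_k|\le\frac{\gamma}{\varepsilon^2}\|y_{k-1}\|,\qquad\|d_k-\beta_kd_{k-1}\|\le\|g_k\|+|\nu_k|\|y_{k-1}\|\le\gamma+\frac{2\gamma}{\mu}. \tag{14}$$

Take $C=\gamma L/\varepsilon^2$ and $M=\gamma+2\gamma/\mu$. □

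These estimates already give the result of [10, Theorem 2.1] for uniformly convex functions, that is, functions with $\nabla^2f(x)\succeq mI$ for all $x$ and some $m>0$. It is not needed for the nonconvex case.

**Theorem 2.1** *Suppose that* (H1) *and* (H2) *hold and that $f$ is uniformly convex. Then the* TMPRP1 *method with $\mu>0$ and either choice of $\beta_k$ satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof* Uniform convexity and (4) give

$$\frac m2\|s_k\|^2\le f(x_{k+1})-f(x_k)-g_k^\top s_k\le-g_k^\top s_k\le\frac{f(x_k)-f(x_{k+1})}{\rho}\to0.$$

If (11) held, then (12) would give $\|d_k\|\le M+\frac12\|d_{k-1}\|$ for large $k$, which is incompatible with $\|d_k\|\to\infty$. So a subsequence of $\{x_k\}$ converges to a stationary point $x^*$. By monotonicity $f(x_k)\to f(x^*)$. Since $\frac m2\|x_k-x^*\|^2\le f(x_k)-f(x^*)$, we get $x_k\to x^*$ and $g_k\to0$. □

We now turn to nonconvex functions. The next lemma replaces the whole block analysis, and it does not involve $f$. Inequality (17) in its proof is the one-step estimate behind [5, Lemma 4.1].

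**Lemma 2.2** *Let $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$, $d_k\ne0$ and $\|x_k\|\le B$ for all $k$. Suppose that, for some constants $C,M>0$ and all $k\ge1$,*

$$0\le\beta_k\le\frac12+C\|s_{k-1}\|,\qquad\|d_k-\beta_kd_{k-1}\|\le M. \tag{15}$$

*Then $\|d_k\|$ does not tend to infinity.*

*Proof* Put $u_k=d_k/\|d_k\|$. Since $\beta_k\ge0$, the triangle inequality gives

$$\bigl|\,\|d_k\|-\beta_k\|d_{k-1}\|\,\bigr|\le M. \tag{16}$$

From the identity $\|d_k\|(u_k-u_{k-1})=(d_k-\beta_kd_{k-1})+(\beta_k\|d_{k-1}\|-\|d_k\|)u_{k-1}$, we then obtain

$$\|u_k-u_{k-1}\|\le\frac{2M}{\|d_k\|}. \tag{17}$$

By $\ln a\le a-1$, (16) and (15),

$$\ln\|d_k\|-\ln\|d_{k-1}\|\le\beta_k-1+\frac{M}{\|d_{k-1}\|}\le C\|s_{k-1}\|-\frac12+\frac{M}{\|d_{k-1}\|}.$$

By $u_{k-1}^\top s_{k-1}=\|s_{k-1}\|$ and (17),

$$u_k^\top x_k-u_{k-1}^\top x_{k-1}=\|s_{k-1}\|+(u_k-u_{k-1})^\top x_k\ge\|s_{k-1}\|-\frac{2MB}{\|d_k\|}.$$

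Subtract $C$ times the last inequality from the preceding one. The step length cancels, and $\Phi_k=\ln\|d_k\|-Cu_k^\top x_k$ satisfies

$$\Phi_k-\Phi_{k-1}\le-\frac12+\frac{M}{\|d_{k-1}\|}+\frac{2CMB}{\|d_k\|}. \tag{18}$$

If $\|d_k\|\to\infty$, then $\Phi_k$ is eventually decreasing by (18), while $\Phi_k\ge\ln\|d_k\|-CB\to+\infty$. This is impossible. □

The main theorem of [10] follows at once.

**Theorem 2.2** *Suppose that* (H1) *and* (H2) *hold. Then the* TMPRP1 *method with $\mu>0$, $\beta_k=\beta_k^{\rm MPRP+}$ and the Wolfe line search* (4) *satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{19}$$

*Proof* Otherwise (11) holds. Since $\beta_k\ge0$, Lemma 2.1 gives both (15) and $\|d_k\|\to\infty$. The iterates are bounded by (6), so this contradicts Lemma 2.2. □

For TMPRP2 and TMPRP3, the paper [10] omits the convergence proofs and does not specify a truncation. Replacing a negative $\beta_k$ by zero in (9), while keeping the third term, would destroy the identity $g_k^\top d_k=-\|g_k\|^2$. We therefore drop both terms, as happens in the three-term methods of Narushima *et al.* [13]:

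$$\text{if }\beta_k<0,\text{ reset }\beta_k=0\text{ and }d_k=-g_k. \tag{20}$$

For TMPRP1, this rule is exactly the passage from $\beta_k^{\rm MPRP}$ to $\beta_k^{\rm MPRP+}$.

**Theorem 2.3** *Suppose that* (H1) *and* (H2) *hold, $\mu>0$ and $t>1$. Then the* TMPRP2 *and* TMPRP3 *methods with the rule* (20) *satisfy* (19). *If $f$ is uniformly convex, they satisfy $\|g_k\|\to0$ with or without* (20).

*Proof* We first repeat the descent calculation of [10]. Direction (9) gives $g_k^\top d_k=-\|g_k\|^2$, and so does a restart. For (10), we have $\nu_kg_k^\top s_{k-1}=\alpha_{k-1}D_k\nu_k^2\ge0$, and hence

$$g_k^\top d_k\le-\|g_k\|^2+2\nu_kg_k^\top y_{k-1}-t\nu_k^2\|y_{k-1}\|^2\le-\left(1-\frac1t\right)\|g_k\|^2.$$

Thus (5) holds in every case, and the iterates stay in $R_0$. Under (11), inequality (13) again gives $\|d_k\|\to\infty$. By (6) and (7), both methods also satisfy

$$|\beta_k|\le\frac{\gamma}{\varepsilon^2}\left(1+\frac{2t}{\mu}\right)\|y_{k-1}\|,\qquad\|d_k-\beta_kd_{k-1}\|\le\gamma+\frac{2\gamma+2B}{\mu}. \tag{21}$$

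With (H2), this proves (12). The proof of Theorem 2.1 now applies unchanged. So does that of Theorem 2.2 when (20) ensures $\beta_k\ge0$. □

The term $\frac12$ in (15) has not been needed so far. It allows us to remove the Lipschitz condition.

**Corollary 2.1** *Let $f$ be continuously differentiable and satisfy* (H1), *and let $\mu>0$ and $t>1$. Then each of the three methods, with the rule* (20), *satisfies* (19).

*Proof* Assume (11). The bounds (5), (14) and (21) were obtained without (H2). Thus $\|d_k-\beta_kd_{k-1}\|\le M$ and $0\le\beta_k\le K\|y_{k-1}\|$ for some $M,K>0$. Since $g$ is uniformly continuous on $R_0$, there is $\delta>0$ such that $\|s_{k-1}\|\le\delta$ implies $K\|y_{k-1}\|\le\frac12$. Hence (15) holds with $C=2K\gamma/\delta$.

By Lemma 2.2, $\{d_k\}$ has a bounded subsequence. Moreover, $\rho c\varepsilon^2\alpha_k\le f(x_k)-f(x_{k+1})\to0$. Along that subsequence we therefore have $s_k\to0$, then $y_k\to0$, and finally $y_k^\top d_k\to0$. But (4) and (5) give $y_k^\top d_k\ge(1-\sigma)c\varepsilon^2$, a contradiction. □

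**Remark 2.3** Li *et al.* [14] proved convergence without a Lipschitz condition for a different PRP-type method. They cap $\beta_k$ so that $\|d_k\|/\|g_k\|$ is bounded, and they obtain the stronger conclusion $\|g_k\|\to0$. Corollary 2.1 involves no such cap.

## 3 Comparison with earlier proofs

The complete proof of Theorem 2.2 consists of Remarks 2.1 and 2.2 and Lemmas 2.1 and 2.2. Its geometric idea belongs to Gilbert and Nocedal [5]: long directions turn slowly, and a slowly turning path in a bounded set cannot keep taking long steps. Our contribution is to express this idea through $\Phi_k$ and (18), which we have not found in the literature. A different potential was used by Karimi and Vavasis [15] to obtain rates in the strongly convex setting. Table 1 shows which parts of the earlier proofs are no longer needed.

**Table 1 Ingredients of the proofs, under the hypothesis (11)**

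| Ingredient | Gilbert-Nocedal [5] | Hager-Zhang [6], followed in [10] | This paper |
|---|---|---|---|
| Consequence of the line search | $\sum\lVert d_k\rVert^{-2}<\infty$ | $\sum\lVert d_k\rVert^{-2}<\infty$ | $\lVert d_k\rVert\to\infty$ |
| Control of $u_k-u_{k-1}$ | square summability | square summability | one-step bound (17) |
| Choice of a block length and a Cauchy-Schwarz estimate on blocks | yes | yes | no |
| Expansion of the bound on $\lVert d_k\rVert^2$ into a sum of products | yes | yes | no |
| Estimate of the products | counting long and short steps | arithmetic-geometric mean inequality on blocks | none |

The saving does not depend on the special form of (8), since Lemma 2.2 also gives the general theorem of [5, Theorem 4.3]. Consider a method (2), (3) with $\beta_k\ge0$ whose iterates stay in the bounded set $R_0$. Suppose that it satisfies (5) and the Zoutendijk condition $\sum(g_k^\top d_k)^2/\|d_k\|^2<\infty$. Suppose also that it has Property $(*)$: under (11), there are $b>1$ and $\lambda>0$ such that

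$$|\beta_k|\le b,\qquad\text{and}\qquad\|s_{k-1}\|\le\lambda\ \Longrightarrow\ |\beta_k|\le\frac1{2b}.$$

If (11) held, then (15) would hold with $C=b/\lambda$ and $M=\gamma$, while (5) and the Zoutendijk condition would give $\|d_k\|\to\infty$. Lemma 2.2 excludes this, so (19) follows.

## 4 Conclusion

We have proved the nonconvex convergence theorem of Sun and Liu under its original hypotheses by comparing two consecutive values of one potential. For $\mu>0$ and a bounded level set, the argument extends to all continuously differentiable functions, and to both three-term methods when they are restarted at negative parameters. As in [10], the conclusion for nonconvex functions is $\liminf\|g_k\|=0$. We make no claim in that setting about the full limit or about the untruncated methods.
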